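# Widening the Band: Sharp Width Exponents for Heavy-Tailed Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier Neural Operator with α-stable weights converges to an α-stable field as its width $n$ grows at a fixed mode cutoff $K$. This work determines how wide the operator must be when $K$ grows too, on the circle and for exactly stable weights with $1<\alpha<2$. Consider a ReLU operator of depth $L\ge2$ whose only skip connection is in its last block. Let the positive and negative parts of the input have Fourier coefficients of order $k^{-1/\alpha-H}$, with $0<H<1/2$. The threshold is $\log n=K^{\theta_L+o(1)}$, where

$$\theta_L=1-\frac\alpha2-\frac{\alpha H}{2\,\big(1-(2/3)^{L-1}\big)}.$$

Above it the output converges to the infinite-width field. Below it, for $n\ge K$, the output diverges and no rescaling restores the limit. When $\theta_L<0$ any growing width is enough. For an input with a shock, $\theta_L>0$ exactly when α is below a critical index, which is $5/4$ at depth two and increases to $3/2$. For GELU at depth two, with an infinitely wide first layer, the worst-case exponent over inputs is $1-\alpha/2$.

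## 1 INTRODUCTION

A Fourier Neural Operator (FNO) has two sizes, the number $n$ of channels and the number $K$ of retained modes (Li et al., 2021). Miñoza (n.d.) shows that under heavy-tailed initialization, with $K$ fixed, a wide FNO converges to an α-stable field with an explicit harmonic structure. The mechanism is one large jump. A channel matters when a single Fourier mode dominates it, and the ordinary channels together lose by a factor $\log n$.

For moderately regular inputs the limit field converges as $K\to\infty$, so the fixed band looks like a technical convenience. It cannot be removed. The ordinary channels lose a logarithm of $n$, and they can gain a power of $K$. A rectifier scatters part of a rough field over the whole band, and stable weights measure that part in $\ell^\alpha$, where spreading out increases the norm. The next layer is then rougher, and it scatters more.

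**Contributions.** All results are on the circle, for exactly stable weights with $1<\alpha<2$. (i) The exact width exponent at every fixed depth, for ReLU operators with a skip in the last block only and inputs of roughness $0<H<1/2$ (§3). (ii) Matching upper and lower bounds on the Fourier coefficients of a rectified stable Fourier series, which give that exponent (§4). (iii) The critical stability indices of these operators for inputs with a shock (§5). (iv) The exact worst-case exponent for the depth-two GELU operator of Miñoza, with the first width taken to infinity as in that work (§6).

## 2 SETUP

Fix $1<\alpha<2$ and put $\delta=1/\alpha-1/2$. Variables written $\xi$ are independent and symmetric α-stable, with $\mathbb Ee^{it\xi}=e^{-|t|^\alpha}$. Put $\kappa=\lim_{x\to\infty}x^\alpha\,\mathbb P(\xi>x)$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized measure, and $P_K$ projects onto the modes $|k|\le K$.

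A spectral convolution $R$ multiplies mode $0$ by $\xi_0$ and modes $\pm k$ by $\xi_k\pm i\xi_k'$, for $1\le k\le K$. It removes all other modes. With $c_n=(n\log n)^{-1/\alpha}$, activation φ and input $u$, the operator is

$$z_i^0=\xi_iu,\qquad z_j^{\ell}=c_n\sum_{i=1}^nR^\ell_{ji}\,\phi(z_i^{\ell-1})\quad(1\le\ell<L),\qquad f=c_n\sum_{i=1}^n\big(R^L_i+\beta\,\xi_i^LP_K\big)\phi(z_i^{L-1}).\tag{1}$$

All weights are independent, and the skip strength $\beta\ge0$ is fixed. At $L=2$ this is the architecture of Miñoza's Theorem 2.

**The infinite-width field.** A *stable sum* over a list of atoms $v_t\in L^2(\mathbb T)$ is the field $\sum_t\xi_tv_t$. Its *mass* is $S=\sum_t\|v_t\|_2^\alpha$. The field $Rg$ is the stable sum over

$$B_0g=\hat g(0),\qquad B_kg=2\operatorname{Re}\big(\hat g(k)e^{ikx}\big),\qquad B_k'g=2\operatorname{Re}\big(i\hat g(k)e^{ikx}\big),\qquad 1\le k\le K.$$

Define lists, with multiplicity, by

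$$\mathcal A_0=\{u\},\qquad \mathcal A_{\ell+1}=\big\{\kappa^{1/\alpha}B\big((\pm v)_+\big):v\in\mathcal A_\ell\big\}.\tag{2}$$

Here $B$ runs over the maps above, and also over $\beta P_K$ in the last layer. Let $f^K$ be the stable sum over $\mathcal A_L$. By Lemma 2 below, applied one layer at a time, $f^K$ is the sequential width limit of (1) whenever $\phi(t)-t_+$ is bounded.

**Inputs.** Put $\gamma_k=|\widehat{u_+}(k)|+|\widehat{u_-}(k)|$. A real $u\in L^2(\mathbb T)$ has *roughness* $H$ if, for some $c,C>0$:

- $\gamma_0,\gamma_1>0$, and $\gamma_k\le C(1+k)^{-1/\alpha-H}$ for all $k\ge0$;
- for all large $K$, at least $cK$ of the modes $1\le k\le K$ have $\gamma_k\ge cK^{-1/\alpha-H}$.

Smaller $H$ means a rougher input. The $j$-th harmonic of a rectified cosine is $O(j^{-2})$. So for $H>0$ the lists (2) have finite mass even at $K=\infty$, and they define a field $f^\infty$. By dominated convergence $f^K\Rightarrow f^\infty$ in $L^2(\mathbb T)$ at every depth.

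## 3 THE WIDTH THRESHOLD AT EVERY DEPTH

**Theorem 1 (width threshold).** *Let $1<\alpha<2$, $\phi(t)=t_+$, $L\ge2$ and $\beta\ge0$. Let $u$ have roughness $H\in(0,1/2)$, and let $K\to\infty$ and $n=n(K)\to\infty$ in (1). Put*

$$\theta_L=1-\frac\alpha2-\frac{\alpha H}{2\,\big(1-(2/3)^{L-1}\big)}.$$

*(a) If $\liminf\frac{\log\log n}{\log K}>\theta_L$, then $f\Rightarrow f^\infty$ in $L^2(\mathbb T)$. The condition is automatic when $\theta_L<0$.*

*(b) If $n\ge K$ and $\limsup\frac{\log\log n}{\log K}<\theta_L$, then $\|f\|_2\to\infty$ and $|\hat f(1)|/\|f\|_2\to0$ in probability. No rescaling of $f$ converges to $f^\infty$.*

*(c) If layers $2,\dots,L-1$ also carry skip connections, then $\|f\|_2\to\infty$ in probability whenever $n\ge K$ and $\limsup\frac{\log\log n}{\log K}<\theta_2$.*

When $\theta_L>0$, the infinite-width field becomes a valid description only at a width exponential in a power of the cutoff. The divergence has no Gaussian counterpart. With Gaussian weights and normalization $n^{-1/2}$, Parseval's identity gives $\mathbb E\|f\|_2^2\le C^L\|u\|_2^2$ for every $n$ and $K$.

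## 4 WHAT A RECTIFIER DOES TO A STABLE FOURIER SERIES

A *tone* is a function $v_t=s_t\cos(m_tx+\psi_t)$, with amplitude $s_t>0$ and integer frequency $m_t\ge0$. A tone of frequency zero is the constant $\pm s_t$. A *diagonal field* is a stable sum over finitely many tones, in which the nonconstant tones come in pairs with the same frequency and amplitude and with phases $\pi/2$ apart. Its *mode masses* are $p_k=\sum_{m_t=k}s_t^\alpha$.

Given the earlier layers of (1), the channels of layer $\ell$ are i.i.d. diagonal fields with

$$p^{\ell}_k=\frac{\omega_k}{n\log n}\sum_{i=1}^n\big|\widehat{\phi(z_i^{\ell-1})}(k)\big|^\alpha,\qquad \omega_0=1,\quad \omega_k=2^{1+\alpha}\ \ (1\le k\le K).\tag{3}$$

The same formula with $\ell=L$ describes the spectral part of $f$.

**Proposition 1 (upper bound on the scattered mass).** *Let $0<H<1/2$. Let $z$ be a diagonal field with $C_0^{-1}\le p_0\le C_0$ and $\sum_{N\le k<2N}p_k\le C_0N^{-\alpha H}$ for every dyadic $N$. Put $A=\max_t\|\xi_tv_t\|_2$. For $\varepsilon>0$, dyadic $N$ and $T\ge2$,*

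$$\mathbb E\Big[\sum_{N\le k<2N}|\widehat{z_+}(k)|^\alpha\,;\,A^\alpha\le T\Big]\le CN^{\varepsilon}\Big(N^{-\alpha H}\log T+N^{\alpha(\delta-3H/2)}\Big),$$

*where $C$ depends only on $\alpha,H,\varepsilon,C_0$.*

**Proposition 2 (the scattered mass fills the band).** *There is $C=C(\alpha)$ such that the following holds for $0\le H<1/2$, small $\varepsilon>0$ and $K\ge K_0(\alpha,H,\varepsilon)$. Let $z$ be a diagonal field with frequencies at most $K$, and suppose:*

*(i) $\sum_kp_k\le K^\varepsilon$ and $\sum_kp_k(k/K)^\alpha\le K^{-\alpha H+\varepsilon}$;*

*(ii) $p_k\ge K^{-1-\alpha H-\varepsilon}$ for at least $K^{1-\varepsilon}$ modes $1\le k\le K$;*

*(iii) either $H=0$, or $p_0,p_1\ge K^{-\varepsilon}$.*

*Then at least $K^{1-C\varepsilon}$ modes $1\le k\le K$ satisfy*

$$\mathbb P\big(|\widehat{z_+}(k)|\ge K^{-1/2-3H/2-C\varepsilon}\big)\ge K^{-C\varepsilon}.$$

The exponent $3H/2$ has a simple origin. Over a distance $1/K$ the field moves by about $K^{-H}$, and it lies that close to zero on a fraction $K^{-H}$ of the circle. Only there is the rectifier nonlinear at this scale, so the nonlinear part has $L^2$ norm about $K^{-3H/2}$. Spread over $K$ modes, its $\ell^\alpha$ norm is $K^{\delta-3H/2}$.

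The normalization (3) divides the resulting mass by $\log n$. With $\log n=K^\theta$, the roughness of successive layers therefore follows

$$H_1=H,\qquad H_{\ell+1}=\min\Big(H_\ell,\ \tfrac32H_\ell-\delta+\tfrac\theta\alpha\Big).\tag{4}$$

The output diverges once the roughness is negative, and $\theta_L$ is the value of θ at which $H_L=0$. Appendix A gives the proofs.

## 5 INPUTS WITH A SHOCK

**Corollary 1 (critical indices).** *Let $u$ have bounded variation, at least one jump, and $\gamma_1>0$. Then Theorem 1 applies with $H=1-1/\alpha$, and $\theta_L>0$ if and only if*

$$\alpha<\alpha_L=\frac{3-2(2/3)^{L-1}}{2-(2/3)^{L-1}}.$$

*Proof.* The parts $u_\pm$ have bounded variation, so $\gamma_k=O(1/k)$. Wiener's theorem says that the mean square of the Fourier coefficients of a measure converges to a constant times the sum of its squared atoms (Katznelson, 2004). Applied to $du$, it gives $K^{-1}\sum_{k\le K}k^2|\hat u(k)|^2\to c>0$. The terms are bounded, so a positive fraction of the modes $k\le K$ have $\gamma_k\ge|\hat u(k)|\ge c'/K$. Now put $\alpha H=\alpha-1$ in $\theta_L$. ∎

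Table 1: Width exponent for an input with a shock. The field $f^\infty$ exists for every $\alpha\in(1,2)$ and every depth.

| depth $L$ | 2 | 3 | 4 | $L\to\infty$ |
|---|---|---|---|---|
| $\theta_L$ | $(5-4\alpha)/2$ | $(19-14\alpha)/10$ | $(65-46\alpha)/38$ | $3/2-\alpha$ |
| $\alpha_L$ | $5/4$ | $19/14$ | $65/46$ | $3/2$ |

## 6 THE WORST CASE FOR GELU

A sufficiently rough input gives the hidden field a large amplitude, and at large amplitude GELU acts as a rectifier. The next result uses the order of limits in Miñoza's depth-two theorem.

**Theorem 2 (worst-case exponent at depth two).** *Let $1<\alpha<2$, $L=2$ and $\beta\ge0$. Let φ be continuous with $\phi(t)-t_+$ bounded, as for GELU, SiLU and softplus. Feed the last block of (1) with $n$ independent copies of the infinite-width first layer, which is the stable sum over $\mathcal A_1$. Let $S$ be the mass of $\mathcal A_1$.*

*(a) If $\log n/K^{1-\alpha/2}\to\infty$, then $f$ and $f^K$ can be coupled so that $S^{-1/\alpha}\|f-f^K\|_2\to0$ in probability, uniformly over $u\in L^2$ with $\|u\|_1\ge1$.*

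*(b) Let $u$ have roughness $H\in(-\delta,0)$. If $K\to\infty$, $n\ge K$ and $\limsup\frac{\log\log n}{\log K}<1-\alpha/2$, then $S^{-1/\alpha}\|f\|_2\to\infty$ in probability. Both $S^{-1/\alpha}f^K$ and the skip term of $S^{-1/\alpha}f$ stay bounded in probability.*

Inputs for (b) exist. The coefficients $\hat u(k)=(1+|k|)^{-1/\alpha-H}$ are square summable, and they are convex and decreasing in $|k|$, so they define a nonnegative $u\in L^2$ (Katznelson, 2004). The skip is the source of the harmonic coupling in the infinite-width field. Below the threshold it carries a vanishing share of the output.

## 7 SCOPE AND LIMITATIONS

The results concern initialization, one input at a time, without biases. They identify exponents as $K\to\infty$, and they leave the critical window open. The exponents can be small, so the theorems make no numerical prediction at a given practical cutoff.

With skips in the hidden layers only the lower bound $\theta_2$ is proved, and the exact exponent is open. The ranges $\alpha\le1$ and $H\ge1/2$, and higher dimensions, are not treated. Theorem 1 uses the corner of the ReLU and is not claimed for GELU. Nothing here contradicts the limit theorems at fixed $K$.

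## 8 RELATED WORK

The closest work is Miñoza (n.d.). It introduces the heavy-tailed FNO prior, identifies its limit through rectified cosines, and observes that the one-large-jump picture holds by a logarithmic margin. The cutoff is fixed throughout that work. The present results measure that margin against the number of modes.

Stable limits of fully connected networks are established for general heavy-tailed weights (Jung et al., 2023), with convergence rates for sublinear activations (Favaro et al., 2021). The normalization $(n\log n)^{-1/\alpha}$ for rectifiers is due to Favaro et al. (2022) and Bordino et al. (2023). Lemma 2 below is a dimension-free form of the weak law behind it. These networks have no frequency band.

Gaussian neural operators have infinite-width limits (de Souza et al., 2025) and a mean-field theory of depth (Koshizuka et al., 2023). We know of no earlier lower bound on the width of a heavy-tailed operator in terms of its cutoff.

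Nonlinear functions are known to act badly on summability of Fourier coefficients. Only analytic functions operate on all absolutely convergent Fourier series (Katznelson, 1958). That theorem concerns the worst function, while Propositions 1 and 2 give the exact loss for a random one. Stable random Fourier series are studied by Marcus and Pisier (1984), and the order-statistic bound of Lemma 1 is of the kind used there. The upper bound also uses a frequency decomposition in the style of Bony (1981). The lower bound uses the Paley–Zygmund argument (Kahane, 1985) and the four-point identity for the $U^2$ norm (Gowers, 2001).

## 9 CONCLUSION

The α-stable field describes a heavy-tailed operator when the logarithm of the width outweighs the mass that the activation scatters over the band. For the ReLU operators (1), the scattered mass changes the roughness of each layer by the rule (4). This gives an exact width exponent at every depth. For an input with a shock and $1<\alpha<3/2$, that exponent is positive at all sufficiently large depths.

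# Supplementary Materials

## A PROOFS

Appendix A.1 collects two lemmas on stable sums. Appendices A.2 and A.3 prove the propositions, and A.4 and A.5 prove the theorems.

**Standing notation.** Put $\Delta_hg=g(\cdot+h)-g$, with $|h|\le\pi$. The letters $M,N$ denote powers of two. The Fejér kernel $\Phi_J\ge0$ has coefficients $(1-|k|/J)_+$. It satisfies $\Phi_J\gtrsim J$ on $|h|\le1/J$, and $\int\Phi_J(h)|h|^H\,dh\lesssim J^{-H}$ for $0<H<1$. Four standard facts are used throughout.

**(F1)** Any $J$ Fourier coefficients of $g$ have $\ell^\alpha$ norm at most $J^\delta\|g\|_2$.

**(F2)** $\mathbb P(|\xi|>x)\lesssim x^{-\alpha}$. Hence $\mathbb E[|\xi|^\alpha;\,x<|\xi|^\alpha\le xT]\lesssim\log T$ for $x>0$ and $T\ge2$.

**(F3)** The signs $e_t$ of the $\xi_t$ are independent of the moduli. For $2\le r<\infty$ and $\tau<\infty$, the Khintchine–Kahane inequality gives $(\mathbb E\|\sum e_tg_t\|_r^\tau)^{1/\tau}\lesssim(\sum\|g_t\|_r^2)^{1/2}$.

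**(F4)** A diagonal field has $\mathbb E\exp\big(i\sum_j\lambda_jz(x_j)\big)=e^{-\Psi}$, where

$$\tfrac12\sum_kp_k|\Theta(k)|^\alpha\le\Psi\le\sum_kp_k|\Theta(k)|^\alpha,\qquad\Theta(k)=\sum_j\lambda_je^{ikx_j}.$$

This follows by applying $|w|^\alpha\le|\operatorname{Re}w|^\alpha+|\operatorname{Im}w|^\alpha\le2|w|^\alpha$ to each pair of tones.

### A.1 Stable sums

**Lemma 1 (the largest term and the rest).** *Let $b_t=\sigma_t|\xi_t|$ and $\sigma^\alpha=\sum\sigma_t^\alpha$. Write $b_{(1)}\ge b_{(2)}\ge\cdots$ for the ordered values, and $W=\sup_{j\ge2}j^{1/\alpha}b_{(j)}$.*

*(a) $\mathbb Eb_{(1)}^\tau\lesssim\sigma^\tau$ for $\tau<\alpha$, and $\mathbb EW^\tau\lesssim\sigma^\tau$ for $\tau<2\alpha$.*

*(b) For $J$ disjoint sets $I$ of indices that omit the largest term, $\sum_I(\sum_{t\in I}b_t^2)^{\alpha/2}\lesssim W^\alpha\log2J$.*

*(c) Let $z$ be a finite stable sum of mass $1$, and let $v^*$ be its term of largest $L^2$ norm. Then $\mathbb E\|z\|_2\lesssim1$, and $\mathbb E\|z-v^*\|_2^\tau\lesssim1$ for $\tau<2\alpha$. Also $\mathbb P(\|z\|_2\le x)\to0$ as $x\to0$, uniformly over such sums.*

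*Proof.* (a) The expected number of $t$ with $b_t>x\sigma j^{-1/\alpha}$ is at most $Cjx^{-\alpha}$. By independence, there are at least $j$ of them with probability at most $(Cjx^{-\alpha})^j/j!\le(Cex^{-\alpha})^j$. Take $j=1$ for the first claim. Summing over $j\ge2$ gives $\mathbb P(W>x\sigma)\lesssim x^{-2\alpha}$.

(b) The ranks $2,\dots,J$ contribute at most $\sum_{j\le J}W^\alpha/j$. By Hölder's inequality, the other ranks contribute at most $J^{1-\alpha/2}(\sum_{j>J}b_{(j)}^2)^{\alpha/2}\lesssim W^\alpha$.

(c) The moment bounds follow from (F3), (a), and (b) with $J=1$. Let $\mathbf g$ be a standard Gaussian vector in the span of the atoms, and $g$ a standard Gaussian scalar. Jensen's inequality with weights $\|v_t\|_2^\alpha$ gives

$$\mathbb Ee^{-\|z\|_2^2/2x^2}=\mathbb E\exp\Big(-x^{-\alpha}\sum_t|\langle\mathbf g,v_t\rangle|^\alpha\Big)\le\mathbb Ee^{-|g|^\alpha/x^\alpha},$$

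which tends to $0$ with $x$. ∎

Part (c) also shows that a countable stable sum of finite mass converges in $L^2(\mathbb T)$.

Let $\mathcal F$ be the class of functionals $F$ on $L^2(\mathbb T)$ with $F(cg)=c^\alpha F(g)$ for $c\ge0$, and such that for every $\varepsilon>0$,

$$|F(g+g')-F(g)|\le\varepsilon\|g\|_2^\alpha+C_\varepsilon\|g'\|_2^\alpha.$$

It contains the α-th power of every bounded seminorm. It is closed under sums, and under composition with positively homogeneous Lipschitz maps such as $g\mapsto g_+$.

**Lemma 2 (dimension-free weak law).** *Let $F\in\mathcal F$, and let $z_1,\dots,z_n$ be independent copies of a finite stable sum of mass $S$. Uniformly over the list of atoms, as $n\to\infty$,*

$$\frac1{n\log n}\sum_{i=1}^nF(z_i)=\kappa\sum_t\big(F(v_t)+F(-v_t)\big)+o_P(S).$$

*Proof.* Take $S=1$ and put $A=\|v^*\|_2$. As $T\to\infty$, uniformly in $t$ and in the list,

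$$\mathbb E\big[A^\alpha;\ v^*=\xi_tv_t,\ \pm\xi_t>0,\ 1<A^\alpha\le T\big]=(\kappa+o(1))\,\|v_t\|_2^\alpha\log T.\tag{5}$$

To see this, put $a=\|\xi_tv_t\|_2$. If term $t$ is not required to be the largest, (5) follows by integrating the tail of ξ, since $\|v_t\|_2\le1$. Given $a$, another term is larger with probability $O(a^{-\alpha})$. So the requirement costs $O(\mathbb P(a>1))=O(\|v_t\|_2^\alpha)$.

Take $T=n\log n$. Some channel has $A_i^\alpha>T$ with probability $O(1/\log n)$. The channels with $A_i\le1$ contribute $O(1/\log n)$ to $(n\log n)^{-1}\sum_iF(v_i^*)$. The remaining contribution has the stated mean up to $o(1)$, by (5). Its variance is $O(nT/(n\log n)^2)=O(1/\log n)$.

This proves the claim with $v_i^*$ in place of $z_i$, and it shows that $\sum_iA_i^\alpha=O_P(n\log n)$. By Lemma 1(c), $\sum_i\|z_i-v_i^*\|_2^\alpha=O_P(n)$. The defining inequality of $\mathcal F$ completes the proof. ∎

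### A.2 Proof of Proposition 1

Fix $N$. For $M\le N$, let $\mathcal I_M$ partition $[0,4N)$ into intervals of length $M$. Let $y_I$ be the part of $y$ with $|k|\in I$. Put

$$\|g\|_{[N]}=\Big(\sum_{|k|<2N}|\hat g(k)|^\alpha\Big)^{1/\alpha},\qquad \langle y\rangle_r=\|y\|_r+\sum_{M\le N}\Big(\sum_{I\in\mathcal I_M}\|y_I\|_r^\alpha\Big)^{1/\alpha}.$$

**Lemma 3 (product bound).** *Let $1/q+1/r=1/2$. For bounded $G$ and a trigonometric polynomial $y$, real or complex,*

$$\|Gy\|_{[N]}\lesssim\Big(\|G\|_\infty+\sum_{M\le N}M^\delta\,\|G-\Phi_M*G\|_q\Big)\langle y\rangle_r.$$

*Proof.* Write $G=\hat G(0)+\sum_{M<N}G_M+(G-\Phi_N*G)$, with $G_M=(\Phi_{2M}-\Phi_M)*G$. The first term is controlled by the partition $\mathcal I_1$. The last is controlled by (F1) and Hölder's inequality.

The spectrum of $G_M$ lies in $|k|<2M$, so only frequencies of $y$ below $4N$ affect $\|G_My\|_{[N]}$. The spectrum of $G_My_I$ lies in $\pm I+(-2M,2M)$. These sets have $O(M)$ elements and bounded overlap. By (F1),

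$$\|G_My\|_{[N]}^\alpha\lesssim M^{\alpha\delta}\|G_M\|_q^\alpha\sum_{I\in\mathcal I_M}\|y_I\|_r^\alpha.$$

Finally, $\|G_M\|_q\le\|G-\Phi_M*G\|_q+\|G-\Phi_{2M}*G\|_q$. ∎

Write $X=(\sum_{N\le k<2N}|\widehat{z_+}(k)|^\alpha)^{1/\alpha}$. If all tones are constant then $X=0$, so assume otherwise. The mass of $z$ is $O(1)$. Since $0<H<1/2$, summing the hypothesis over dyadic blocks gives

$$\sum_ts_t^\alpha\min(1,m_t|h|)^{\alpha/2}\lesssim|h|^{\alpha H}.\tag{6}$$

Put $w_t=\min(1,m_t/N)^{1/2}$ and $b_t=|\xi_t|s_tw_t$. By (6), Lemma 1 applies to the $b_t$ with $\sigma\lesssim N^{-H}$. Let ζ be the zero mode of $z$. It is independent of the nonconstant terms, and its density is bounded because $p_0\ge1/C_0$.

**Step 1: a very large term.** Suppose $A>N^3$ and $A^\alpha\le T$. By (F1), replacing $z$ by $v^*$ changes $X$ by $O(N^\delta\|z-v^*\|_2)$. By Hölder's inequality and Lemma 1(c), the α-th moment of this error on the event is

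$$\lesssim N^{\alpha\delta}\big(\mathbb E\|z-v^*\|_2^{3\alpha/2}\big)^{2/3}\,\mathbb P(A>N^3)^{1/3}\lesssim N^{\alpha(\delta-1)}\le N^{-\alpha H}.$$

A rectified tone of amplitude $a$ and frequency $m\ge1$ has coefficients $O(a/j^2)$ at the modes $jm$, and none elsewhere. Their α-th powers at modes $\ge N$ sum to $O(a^\alpha\min(1,m/N)^{2\alpha-1})$. For term $t$ this is $O(b_t^\alpha)$. Summing over $t$ with (F2) shows that this event contributes $O(N^{-\alpha H}\log T)$.

**Step 2: splitting the increment.** It remains to treat $A\le N^3$. Put $h=1/N$. Since $|e^{ikh}-1|\gtrsim1$ for $N\le k<2N$, we have $X\lesssim\|\Delta_hz_+\|_{[N]}$. Let $v$ be the term of $z$ with the largest $b_t$, and put $y=z-v$. Then

$$\Delta_hz_+=G\,\Delta_hy+D,$$

where

$$G(x)=\int_0^1\mathbf 1\{v(x+h)+y(x)+s\,\Delta_hy(x)>0\}\,ds,\qquad D(x)=\big(y(x)+v(x+h)\big)_+-\big(y(x)+v(x)\big)_+.$$

Fix $q>2$, let $r$ be as in Lemma 3, and put $Q=\sum_{M\le N}M^{\delta-H/q}$.

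**Step 3: the term $G\,\Delta_hy$.** Put $U(h')=\|\Delta_{h'}v\|_2+\|\Delta_{h'}y\|_2$ and $U_M=\int\Phi_M(h')U(h')\,dh'$. Neither $U$ nor $\Delta_hy$ depends on ζ.

The indicators defining $G(x)$ and $G(x+h')$ differ only when ζ falls in an interval. The length of that interval, averaged over $x$, is at most $U(h')$. Since $0\le G\le1$, it follows that $\mathbb E_\zeta\|\Delta_{h'}G\|_q^q\lesssim U(h')$. Jensen's inequality then gives $\mathbb E_\zeta\|G-\Phi_M*G\|_q^q\lesssim U_M$. By Lemma 3,

$$\big(\mathbb E_\zeta\|G\Delta_hy\|_{[N]}^\alpha\big)^{1/\alpha}\lesssim\Big(1+\sum_{M\le N}M^\delta U_M^{1/q}\Big)\langle\Delta_hy\rangle_r.$$

Averaged over the signs, $U(h')^2\lesssim\sum_t\big(|\xi_t|s_t\min(1,m_t|h'|)\big)^2$. Lemma 1, (6) and Minkowski's inequality give

$$\|U_M\|_{L^{\tau_1}(\mathbb P)}\lesssim M^{-H}\qquad(1\le\tau_1<\alpha).$$

The field $\Delta_hy$ is a sum of tones with independent signs and amplitudes at most $2b_t$, and the largest $b_t$ is absent. Apply (F3) to each frequency interval, then Minkowski's inequality, then Lemma 1(b) and (a). This gives

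$$\big\|\langle\Delta_hy\rangle_r\big\|_{L^{\tau_2}(\mathbb P)}\lesssim N^{-H}\log^22N\qquad(\alpha\le\tau_2<2\alpha).$$

Since $q>2$, the exponents can be chosen with $1/(q\tau_1)+1/\tau_2\le1/\alpha$. Hölder's inequality gives

$$\mathbb E\|G\Delta_hy\|_{[N]}^\alpha\lesssim\big(QN^{-H}\log^22N\big)^\alpha.$$

**Step 4: the term $D$.** Fix a nonconstant term $\xi_tv_t=a\cos(mx+\psi)$, with $a=|\xi_t|s_t$. Put $y_t=z-\xi_tv_t$, which is independent of $\xi_t$. Let $D_t$ be $D$ with $(v,y)$ replaced by $(\xi_tv_t,y_t)$. Let $c_j(s)$ be the $j$-th Fourier coefficient of $\vartheta\mapsto(s+\cos\vartheta)_+$. Then

$$D_t(x)=a\sum_{j\ne0}c_j\big(y_t(x)/a\big)\,(e^{ijmh}-1)\,e^{ij(mx+\psi)}.$$

The ϑ-derivative of $(s+\cos\vartheta)_+$ has uniformly bounded variation, so $|c_j|\lesssim j^{-2}$. Also $c_j'(s)$ is a Fourier coefficient of the indicator of an arc, and it vanishes for $|s|>1$. So $\int|c_j'|\lesssim1/|j|$.

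Condition on everything but ζ. Any fixed level lies between $y_t(x)$ and $y_t(x+h')$ with conditional probability $O(|\Delta_{h'}y_t(x)|)$. By (6) and $\alpha>1$, the unconditional probability is $O(|h'|^H)$. Hence, for fixed $a$, the function $G_j=c_j(y_t/a)$ satisfies

$$\mathbb E\|\Delta_{h'}G_j\|_2^2\lesssim\|c_j\|_\infty\Big(\int|c_j'|\Big)|h'|^H\lesssim|j|^{-3}|h'|^H.$$

It follows that $\mathbb E\|G_j-\Phi_M*G_j\|_2^2\lesssim|j|^{-3}M^{-H}$. Apply Lemma 3 with exponents $(2,\infty)$ to $G_je^{ijmx}$, and sum over $j$:

$$\big(\mathbb E[\|D_t\|_{[N]}^\alpha\mid\xi_t]\big)^{1/\alpha}\lesssim aQ\log2N\sum_{j\ge1}j^{-3/2}\min(1,jm/N)\lesssim b_tQ\log2N.$$

If the largest $b_t$ is at most $1/N$, then $\|D\|_\infty\le2/N$, so $\|D\|_{[N]}\lesssim N^{\delta-1}\le N^{-H}$. Otherwise, on the event $A\le N^3$,

$$\|D\|_{[N]}^\alpha\le\sum_t\|D_t\|_{[N]}^\alpha\,\mathbf 1\{1/N<b_t\le2N^3\}.$$

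By (F2), the right side has mean $O(N^{-\alpha H}Q^\alpha\log^{\alpha+1}2N)$.

**Assembly.** We have $Q\lesssim(1+N^{\delta-H/q})\log2N$. Taking $q$ close to $2$ and adding Steps 1, 3 and 4 proves the proposition. ∎

### A.3 Proof of Proposition 2

Write $a\prec b$ for $a\le K^{C\varepsilon}b$ when $K$ is large, with $C$ depending only on α. Let $\mathcal K$ be the set of modes in (ii), and put $\Lambda=K^{H+3\varepsilon}$.

**Step 1: isolating the nonlinear part.** Put $\mu=\frac14K^{-1-\alpha H-\varepsilon}$. By stability, $z$ has the law of $z_0+y_1+y_2$ for three independent diagonal fields. Each $y_i$ consists of the tones of frequency $k\in\mathcal K$, with amplitudes multiplied by $(\mu/p_k)^{1/\alpha}$. The field $z_0$ keeps the remaining mass of every tone, which is at least one half. Note that

$$\mu|\mathcal K|\le K^{-\alpha H},\qquad\Lambda^\alpha\mu|\mathcal K|\ge K^\varepsilon/4.\tag{7}$$

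For $F:\mathbb R\to\mathbb R$ define

$$\mathcal DF=\sum_{e_1,e_2=\pm1}e_1e_2\,F(z_0+e_1y_1+e_2y_2).$$

This is a signed sum of four fields, each with the law of $F(z)$. Let $D$ be its value at $F(t)=t_+$. Then

$$\mathbb P\big(|\widehat{z_+}(k)|\ge x/4\big)\ge\tfrac14\,\mathbb P\big(|\hat D(k)|\ge x\big).$$

So it suffices to prove the conclusion for $D$.

**Step 2: $D$ is small.** The identity $(s+y)_++(s-y)_+=s+\max(|s|,|y|)$ gives

$$|D|\le2\min(|y_1|,|y_2|)\,\mathbf 1\{|z_0|\le|y_1|+|y_2|\}.$$

By (F4) and either (ii) or (iii), the density of $z_0(x)$ is $\prec1$. Hence $\mathbb E[D(x)^2\mid y_1,y_2]\prec|y_1(x)y_2(x)|^{3/2}$.

Fix ρ with $4/3<\rho<\min(2,4\alpha/3)$, which is possible because $\alpha>1$. By Jensen's and the Cauchy–Schwarz inequalities, followed by (F3), Lemma 1 and (7),

$$\mathbb E\|D\|_2^\rho\prec\big(\mathbb E\|y_1\|_3^{3\rho/4}\big)^2\prec K^{-3H\rho/2}.\tag{8}$$

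**Step 3: $D$ correlates with a test field inside the band.** Let η be a smooth probability density supported in $[1,2]$, and put $\chi(t)=\int\eta(s)\cos(st)\,ds$. Then χ is integrable and $|\chi|\le1$. Put

$$V=-\mathcal D[\chi(\Lambda\,\cdot)],\qquad\Pi_\lambda=\cos(\lambda z_0)\sin(\lambda y_1)\sin(\lambda y_2).$$

We have $\mathcal D[\cos(\lambda\,\cdot)]=-4\Pi_\lambda$, and $\mathcal D$ annihilates affine functions. Since $t_+=t/2+\pi^{-1}\int_0^\infty(1-\cos\lambda t)\lambda^{-2}d\lambda$,

$$D=\frac4\pi\int_0^\infty\Pi_\lambda\,\frac{d\lambda}{\lambda^2},\qquad V=4\int\eta(s)\,\Pi_{\Lambda s}\,ds.$$

Fubini's theorem applies below, because $\mathbb E|\Pi_\lambda(x)|\lesssim\min(1,\lambda^2)$.

Let $\Psi_0^\pm$ and $\Psi_1^\pm$ be the exponents in (F4) for $z_0$ and $y_1$, with $\Theta(k)=\lambda e^{ikx}\pm\nu e^{ikx'}$. By independence,

$$\mathbb E[\Pi_\lambda(x)\Pi_\nu(x')]=\tfrac18\big(e^{-\Psi_0^-}+e^{-\Psi_0^+}\big)\big(e^{-\Psi_1^-}-e^{-\Psi_1^+}\big)^2\ge0.$$

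Consider the region $\Lambda\le\nu\le2\Lambda$, $|\lambda-\nu|\le K^{-\varepsilon}$, $|x-x'|\le K^{-1-4\varepsilon}$. There $\Psi_0^-$ and $\Psi_1^-$ are $O(1)$ by (i), and $\Psi_1^+\gtrsim K^\varepsilon$ by (7). So the expectation is bounded below by a positive constant on this region. Discarding the rest gives $\mathbb E\langle D,\Phi_K*V\rangle\gtrsim K^{-5\varepsilon}\Lambda^{-2}$. By Parseval's identity,

$$\sum_{|k|\le K}\mathbb E\,|\hat D(k)|\,|\hat V(k)|\succ K^{-2H}.\tag{9}$$

**Step 4: the test field has a flat spectrum.** Put $g=\chi(\Lambda z)$. For real $g$,

$$\sum_k|\hat g(k)|^4=\iiint g(x)\,g(x+h)\,g(x+h')\,g(x+h+h')\,dx\,dh\,dh'.$$

Let $\mathcal N$ be the set of $h$ with $\big||\mathcal K|^{-1}\sum_{k\in\mathcal K}e^{ikh}\big|>1/12$. It is symmetric, and by Parseval's identity its measure is at most $144/|\mathcal K|\prec K^{-1}$. Call the four points $x_1,\dots,x_4$.

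Suppose that for some $i$, none of the three differences $x_i-x_j$ lies in $\mathcal N$. For $1\le|\lambda_j|\le2$, the average of $\Theta(k)e^{-ikx_i}$ over $\mathcal K$ has modulus at least $1-3\cdot2/12=1/2$. So the average of $|\Theta(k)|^\alpha$ over $\mathcal K$ is at least $2^{-\alpha}$. The expectation $\mathbb E\prod_jg(x_j)$ is an average of characteristic functions at the arguments $\Lambda\lambda_j$. By (F4) and (7), it is at most $e^{-cK^\varepsilon}$.

Otherwise, look at the points $x$ and $x+h$. Either $h\in\mathcal N$, or $h'\in\mathcal N$, or both $h\pm h'\in\mathcal N$. The last case has measure $\prec K^{-2}$, because $(h,h')\mapsto(h+h',h-h')$ preserves the measure of $\mathbb T^2$.

The first two cases are symmetric. When $h\in\mathcal N$, bound $|g(x+h)|$ and $|g(x+h+h')|$ by $1$, and use

$$\int\mathbb E|g(x)g(x+h')|\,dh'\prec K^{-2H}.$$

This bound is trivial for $H=0$. For $H>0$, use modes $0$ and $1$ in (F4). By (iii) and Fourier inversion, the joint density of $(z(x),z(x+h'))$ is at most a constant times

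$$\iint\exp\Big(-\tfrac12K^{-\varepsilon}\big(|\lambda+\nu|^\alpha+|\lambda+\nu e^{ih'}|^\alpha\big)\Big)\,d\lambda\,d\nu\prec\frac1{|h'|}.$$

Here we used $|\lambda+\nu|+|\lambda+\nu e^{ih'}|\gtrsim|\lambda+\nu|+|\nu h'|$. Thus $\mathbb E|g(x)g(x+h')|\prec\min(1,\Lambda^{-2}/|h'|)$, and integrating gives the bound.

The field $V$ is a signed sum of four copies of $g$, and $K^{-2}\le K^{-1-2H}$. Therefore

$$\sum_k\mathbb E|\hat V(k)|^4\prec K^{-1-2H}.\tag{10}$$

**Assembly.** Draw $k$ uniformly from $\{-K,\dots,K\}$, independently of the fields. Put

$$X=K^{1/2+3H/2}|\hat D(k)|,\qquad Y=K^{1/2+H/2}|\hat V(k)|.$$

Since $\rho<2$, (8) and Parseval's identity give $\mathbb EX^\rho\prec1$. By (9) and (10), $\mathbb EXY\succ1$ and $\mathbb EY^4\prec1$. Hölder's inequality gives

$$\mathbb EXY\le x\,\mathbb EY+(\mathbb EX^\rho)^{1/\rho}(\mathbb EY^4)^{1/4}\,\mathbb P(X>x)^{3/4-1/\rho},$$

and the last exponent is positive. Taking $x=K^{-C\varepsilon}$ with $C$ large yields $\mathbb P(X>x)\succ1$.

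Consequently a fraction $\succ1$ of the modes have $\mathbb P(X>x\mid k)\succ1$. Since $|\hat D(-k)|=|\hat D(k)|$, the same holds among the modes $1\le k\le K$. Step 1 completes the proof. ∎

### A.4 Proof of Theorem 1

Let $S^\ell$ be the conditional mass of a channel of layer $\ell$, and $S^L$ that of $f$. Then $S^\ell\asymp\sum_kp_k^\ell$. This remains true with skip atoms, since $\|P_Kg\|_2^\alpha\le\sum_{|k|\le K}|\hat g(k)|^\alpha$.

For a tone $v$, the means of $v_+$ and $v_-$ have a sum comparable to its amplitude. Their first Fourier coefficients vanish unless $v$ has frequency one. Lemma 2 and (3) therefore give, for constants $c,C,c_1>0$,

$$\mathbb P\big(cS^\ell\le p_0^{\ell+1}\le CS^\ell\big)\to1,\qquad p_1^{\ell+1}=c_1p_1^\ell+o_P(S^\ell).\tag{11}$$

In the first layer $(\xi u)_+=\xi_+u_++\xi_-u_-$. Hence

$$p_k^1=\omega_k\big(M_+|\widehat{u_+}(k)|^\alpha+M_-|\widehat{u_-}(k)|^\alpha\big),\tag{12}$$

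where $M_\pm\to\kappa$ in probability and do not depend on $k$.

Fix $\theta\ge0$ with $\log n\ge K^{\theta-o(1)}$. Define $H_\ell$ by (4), and put $H_*=2(\delta-\theta/\alpha)$. If $H\ge H_*$, the sequence is constant and $\theta>\theta_L$. Otherwise it decreases strictly, with

$$H_\ell=H_*-(3/2)^{\ell-1}(H_*-H).$$

In both cases $H_L$ has the sign of $\theta-\theta_L$.

**Step 1: upper bounds propagate.** We claim that if $H_1,\dots,H_{\ell-1}>0$, then for every $H'<H_\ell$,

$$\sum_{N\le K}N^{\alpha H'}\sum_{N\le k<2N}p_k^\ell=O_P(1),\qquad p_0^\ell+\frac1{p_0^\ell}+\frac1{p_1^\ell}=O_P(1).\tag{13}$$

For $\ell=1$ this follows from (12). Assume it for $\ell$, with $H_\ell>0$, and take $H''\in(0,H_\ell)$. For large $C_0$, layer $\ell$ meets the hypothesis of Proposition 1 with exponent $H''$, outside an event of arbitrarily small probability. With conditional probability $1-O(1/\log n)$, all its channels have $A^\alpha\le n\log n$.

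On these events, Proposition 1 with $T=n\log n$ bounds the mean of $\sum_{N\le k<2N}p_k^{\ell+1}$ by

$$CN^\varepsilon\Big(N^{-\alpha H''}+\frac{N^{\alpha(\delta-3H''/2)}}{\log n}\Big).$$

For $N\le K$ we have $1/\log n\lesssim N^{-\theta+\varepsilon}$. Take $H''$ close to $H_\ell$ and ε small, sum over $N$, and apply Markov's inequality. This gives the first part of (13) for $\ell+1$. The second part follows from (11), since $S^\ell=O_P(1)$.

**Step 2: part (a).** Choose $\theta>\theta_L$. Then (13) holds with some $H'>0$ at every layer. So $S^\ell=O_P(1)$, and the tones of frequency above $N$ have mass $N^{-\alpha H'}O_P(1)$.

Let $F\in\mathcal F$. We claim that the sum of $F$ over the tones of layer $\ell$ converges in probability to its sum over the spectral atoms of $\mathcal A_\ell$ at $K=\infty$. The induction starts from the common list $\{u\}$.

The tones of layer $\ell+1$ with frequency at most $N$ contribute $(n\log n)^{-1}\sum_i\tilde F(z_i^\ell)$. Here $\tilde F(g)=\sum_BF(Bg_+)$, summed over the maps $B$ of frequency at most $N$, and $\tilde F\in\mathcal F$. Lemma 2 and the inductive hypothesis give the limit prescribed by (2). The other tones are negligible as $N\to\infty$. This proves the claim.

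Take $F(v)=|\langle e,v\rangle|^\alpha$ for a real trigonometric polynomial $e$. For large $K$ the projection $P_K$ does not change $F$, so the same argument covers the skip atoms. Thus the conditional characteristic function of $\langle e,f\rangle$ converges in probability to that of $\langle e,f^\infty\rangle$. Hence $P_Nf\Rightarrow P_Nf^\infty$ for every $N$.

The skip atoms of $(1-P_N)f$ have mass at most $\beta^\alpha(n\log n)^{-1}\sum_i\|(1-P_N)(z_i^{L-1})_+\|_2^\alpha$. This converges in probability to

$$\kappa\beta^\alpha\sum_{v\in\mathcal A_{L-1}}\sum_\pm\|(1-P_N)(\pm v)_+\|_2^\alpha,$$

which tends to $0$ as $N\to\infty$. Combine this with the bound on the tones and Lemma 1(c). For every $x>0$, $\limsup_K\mathbb P(\|(1-P_N)f\|_2>x)\to0$ as $N\to\infty$. So $f\Rightarrow f^\infty$.

**Step 3: lower bounds propagate.** For (b), pass to a subsequence on which $\log n=K^{\theta+o(1)}$, with $0\le\theta<\theta_L$. Let $\ell_*\le L$ be the first index with $H_{\ell_*}<0$. We claim that for $\ell\le\ell_*$ and every $\varepsilon>0$, with probability tending to one,

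$$p_k^\ell\ge K^{-1-\alpha H_\ell-\varepsilon}\quad\text{for at least }K^{1-\varepsilon}\text{ modes }1\le k\le K.\tag{14}$$

For $\ell=1$ this follows from (12). Assume it for some $\ell<\ell_*$. Then $0\le H_\ell<1/2$, and the earlier exponents are positive, so (13) holds. With probability tending to one, (13) gives hypotheses (i) and (iii) of Proposition 2, and (14) gives (ii).

The $n\ge K$ channels are conditionally independent. Apply Chernoff's bound to each mode supplied by Proposition 2, and take a union bound. With probability tending to one, each of these modes has at least $nK^{-C\varepsilon}/2$ channels with a coefficient of size at least $K^{-1/2-3H_\ell/2-C\varepsilon}$. By (3), these modes have

$$p_k^{\ell+1}\ge K^{-\alpha/2-3\alpha H_\ell/2-\theta-C'\varepsilon}=K^{-1-\alpha H_{\ell+1}-C'\varepsilon}.$$

Since ε is arbitrary, (14) holds for $\ell+1$.

**Step 4: parts (b) and (c).** By (14), $S^{\ell_*}\ge K^c$ for some $c>0$, with probability tending to one. By (11) and (13), $p_1^{\ell_*}=O_P(S^{\ell_*-1})=O_P(K^\varepsilon)$ for every $\varepsilon>0$. Iterating (11) gives $S^L\to\infty$ and $p_1^L/S^L\to0$ in probability.

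The first Fourier coefficient of $f$, including its skip term, is conditionally a stable sum of mass $O(p_1^L)$. Lemma 1(c) now gives $\|f\|_2\to\infty$ and $|\hat f(1)|/\|f\|_2\to0$. This ratio is unchanged by rescaling, and it is almost surely positive for $f^\infty$. This proves (b).

In (c) the masses $p^1$ and $p^2$ are the same as in (1), so Step 3 gives $S^2\to\infty$. Lemma 2 holds for arbitrary atoms, and skip atoms add nonnegative terms to $p_0^{\ell+1}$. So the lower bound $p_0^{\ell+1}\ge cS^\ell$ in (11) persists. Hence $S^L\to\infty$, and Lemma 1(c) gives $\|f\|_2\to\infty$. ∎

### A.5 Proof of Theorem 2

Divide all fields by $S^{1/\alpha}$. The channels $z_i$ become diagonal fields of mass $1$, with at most $4K+2$ tones $v_t$. The activation becomes $\tilde\phi(t)=S^{-1/\alpha}\phi(S^{1/\alpha}t)$, and $|\tilde\phi(t)-t_+|\lesssim S^{-1/\alpha}$.

**Part (a).** Since $\gamma_0=\|u\|_1\ge1$, we have $S\gtrsim1$. Replace each $\tilde\phi(z_i)$ by $(v_i^*)_+$, keeping the weights of the last block. By (F1) and Lemma 1(c), the output changes by a stable sum of conditional mass

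$$\lesssim\frac{K^{\alpha\delta}}{n\log n}\sum_i\big(1+\|z_i-v_i^*\|_2\big)^\alpha=O_P\Big(\frac{K^{1-\alpha/2}}{\log n}\Big)=o_P(1).$$

Group the channels by the index $t$ and the sign of their largest term. Let $M_{t,\pm}$ be the sum of $A_i^\alpha/(n\log n)$ over one group. By stability, the modified output is the stable sum over the atoms

$$M_{t,\pm}^{1/\alpha}\,B\big((\pm v_t)_+\big)/\|v_t\|_2.$$

The field $f^K$ has the same form, with $\kappa\|v_t\|_2^\alpha$ in place of $M_{t,\pm}$. Couple the two by using the same stable coefficients. For a tone, $\sum_B\|B(\pm v)_+\|_2^\alpha\lesssim\|v\|_2^\alpha$ uniformly in $K$. Also $|x^{1/\alpha}-y^{1/\alpha}|^\alpha\le|x-y|$. So the difference has mass

$$\lesssim\sum_{t,\pm}\big|M_{t,\pm}-\kappa\|v_t\|_2^\alpha\big|.$$

Put $T=n/K^2$, so that $\log T\sim\log n$. With probability tending to one, no channel has $A_i^\alpha>n\log n$. By (F2), the channels with $A_i\le1$ or $T<A_i^\alpha\le n\log n$ have total mean contribution $O((\log K+\log\log n)/\log n)=o(1)$.

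By (5), the remaining part of $M_{t,\pm}$ has mean $(\kappa+o(1))\|v_t\|_2^\alpha$ and variance $O(\|v_t\|_2^\alpha T/n)$. By the Cauchy–Schwarz inequality, the standard deviations sum to $O(K^{-1/2}(\log n)^{-1/2})$, once the factor $\log T/\log^2n$ in the variance is retained. So the mass of the difference tends to zero in probability, uniformly in $u$. Lemma 1(c) gives (a).

**Part (b).** The roughness assumption gives $S\asymp K^{-\alpha H}$. After normalization $\sum_kp_k\asymp1$, and $p_k\gtrsim1/K$ on at least $cK$ modes. Proposition 2 applies with its exponent equal to $0$. As in Step 3 of A.4, for every $\varepsilon>0$ and with probability tending to one,

$$\Big(\sum_{i\le n}\sum_{1\le k\le K}\big|\widehat{(z_i)_+}(k)\big|^\alpha\Big)^{1/\alpha}\ge n^{1/\alpha}K^{\delta-\varepsilon}.$$

By (F1) and Minkowski's inequality, replacing $(z_i)_+$ by $\tilde\phi(z_i)$ changes the left side by $O(n^{1/\alpha}K^{\delta+H})$. This is negligible for $\varepsilon<-H$. So the normalized output has conditional mass $\gtrsim K^{1-\alpha/2-\alpha\varepsilon}/\log n$, which diverges for small ε. By Lemma 1(c), its norm diverges in probability.

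The skip term has mass $\lesssim(n\log n)^{-1}\sum_i(1+\|z_i\|_2)^\alpha$, which is $O_P(1)$ by Lemma 2. The normalized field $f^K$ has mass $O(1)$. By Lemma 1(c), both are bounded in probability. ∎
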